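# Distributed Average Tracking for Double-integrator Multi-agent Systems with Finite Dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much damping scalar double-integrator agents need in order to track the average of their input signals exactly. Damping is measured by the dissipation $K$, a bound on the rate at which the closed loop contracts volume in the joint state space of the agents and their filters. The inputs and their velocities and accelerations are bounded. We consider finite-dimensional continuous-time algorithms that work from every initial state, keep their states bounded, and let no agent's control use another agent's input acceleration. Three results are obtained. First, if the controls are ultimately bounded by $U$, exact tracking of all inputs with jerk at most $\bar J$ requires $KU\ge\bar J$, however nonlinear, discontinuous or time-varying the algorithm is. Second, the constant is sharp on every connected graph. If $KU>\bar J$ and $U$ exceeds the acceleration bound, a distributed algorithm with communication and growing gains tracks exactly. Third, a law with no filter, communication or relative velocity attains the optimal order of error for rough inputs. For fixed $K$ and $\alpha$-Hölder accelerations, $0\le\alpha<1$, the best velocity error is of order $U^{-\alpha/(1-\alpha)}$ as $U\to\infty$.

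## 1 INTRODUCTION

In distributed average tracking, each agent of a network holds a time-varying input signal, and all agents must follow the average of these signals while interacting only with their neighbors. The problem arises in sensor fusion and formation control; see the tutorial [1]. When the agents are physical, the forces and measurements that an algorithm demands matter as much as its convergence.

Linear algorithms with constant gains leave a residual error for general inputs [1], [2]. Exact tracking is obtained in [3] by signum feedback, and in [4] for double integrators by signum feedback involving relative velocities. Ghapani, Ren, Chen and Song [5] remove the velocity measurements by means of a filter. Later algorithms use shrinking boundary layers [6] or high-order sliding modes that tolerate initialization errors [7].

The filters of [5] move the discontinuity from the velocities to the filter states. In either place, a signum of this kind contracts state-space volume infinitely fast. The terms used in [6] and [7] also contract volume at unbounded rates. In contrast, a linear filter, a viscous damper on an agent's own velocity and a relay on relative positions all have finite rates. It is therefore natural to ask whether the signum in the filters of [5] is necessary, and what can be tracked when the contraction rate is finite.

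The closest results known to us concern the robust integral of the sign of the error (RISE) [8]–[10]. That controller rejects a disturbance if

$$\text{damping}\times(\text{relay gain}-\text{disturbance bound})>\text{bound on the disturbance derivative}.$$

This is a sufficient condition for one controller structure. Lower bounds over all controllers are known for other resources, such as sampling rate [11] and data rate [12], and trade-offs between dissipation and accuracy are studied in stochastic thermodynamics [13]. We know of no bound that relates exact tracking to volume contraction.

The contributions are as follows. Section 3 proves that dissipation times control effort must be at least the jerk bound. This holds for every finite-dimensional algorithm that works from all initial states with bounded states, provided that no control uses another agent's input acceleration. In particular, no such algorithm with finite dissipation and effort tracks all the bounded inputs of [5, Section 4]. Section 4 shows that the inequality is sharp on every connected graph whenever the effort exceeds the acceleration bound. The threshold thus depends neither on the network nor, unlike the RISE condition, on the amplitude of the accelerations. Section 5 gives a filter free law that uses only local sensing and has the optimal order of error for Hölder accelerations.

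*Notations:* The vector of ones is $\mathbf 1$, and $s_{\rm av}=\frac1n\sum_i s_i$ for $s\in\mathbb R^n$. The projection of a scalar onto $[-b,b]$ is $\operatorname{sat}_b$. The volume of a set $Q$ is $|Q|$. Statements about derivatives of absolutely continuous functions, including upper limits, disregard null sets of times.

## 2 Problem Statement

Consider $n\ge2$ agents and their input signals,

$$\dot x_i=v_i,\quad \dot v_i=u_i,\qquad \dot r_i=v_i^r,\quad \dot v_i^r=a_i^r,\qquad i=1,\dots,n. \tag{1}$$

All variables are scalar (see Remark 4.3), and symbols without an index denote stacked vectors. The agents interact over an undirected graph $G$ with neighbor sets $N_i$, incidence matrix $D$, Laplacian $L=DD^T$ and maximum degree $\Delta$.

**Assumption 2.1** The graph $G$ is connected.

**Assumption 2.2** For all $i$, $t\ge0$ and $h>0$,

$$|r_i|\le\bar r,\quad |v_i^r|\le\bar v,\quad |a_i^r|\le\bar a,\quad |a_i^r(t+h)-a_i^r(t)|\le\varpi(h),$$

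where $\bar r,\bar v,\bar a>0$, and $\varpi:(0,\infty)\to(0,2\bar a]$ is concave and nondecreasing.

Such inputs are called *admissible*. Define

$$\bar J=\sup_{h>0}\frac{\varpi(h)}h\in(0,\infty],\qquad \Omega(J)=\sup\{Jh:\ h>0,\ \varpi(h)\ge Jh\},$$

with $\sup\emptyset=0$. Thus $\bar J$ is the jerk bound, and $\Omega(J)\le2\bar a$ is the largest change of acceleration that $\varpi$ allows at mean rate $J$. We have $\Omega(J)>0$ for $J<\bar J$ and $\Omega(J)=0$ for $J>\bar J$.

The choice $\varpi\equiv2\bar a$ gives Assumption 4.1 of [5], and then $\Omega\equiv2\bar a$. The Hölder class $\varpi(h)=\min\{2\bar a,Hh^\alpha\}$, $0\le\alpha<1$, gives

$$\Omega(J)=\min\{2\bar a,\ (H/J^\alpha)^{1/(1-\alpha)}\}. \tag{2}$$

**Lemma 2.1** *For all $J,h>0$, $\ \min\{\Omega(J),Jh\}\le\varpi(h)\le\max\{\Omega(J),Jh\}$.*

*Proof*: Let $h_0=\Omega(J)/J$. Since $\varpi(h)/h$ is nonincreasing, $\varpi(h)\ge Jh$ for $h<h_0$ and $\varpi(h)<Jh$ for $h>h_0$. Since $\varpi$ is nondecreasing, it follows that $\varpi(h)\ge Jh_0$ for $h\ge h_0$ and $\varpi(h)\le Jh_0$ for $h\le h_0$. ∎

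Let $w$ collect the finitely many filter states of all agents, and put $X=(x,v,w)$. An *algorithm* is a pair of locally bounded Borel functions

$$u=u(t,X,r,v^r,a^r),\qquad \dot w=F(t,X,r,v^r,a^r). \tag{3}$$

We write the closed loop as $\dot X=f$. For a given input, its solutions are understood in the sense of Filippov.

**Assumption 2.3** The function $u_i$ does not depend on $a_j^r$ for $j\ne i$.

The lower bounds use no other locality. Each agent may know the time, the entire state, and all of $r$ and $v^r$.

**Definition 2.4** An algorithm has *dissipation* $K\in[0,\infty)$ if $\operatorname{div}_Xf\ge-K$ in the sense of distributions for every fixed $(t,r,v^r,a^r)$. It has *effort* $U<\infty$ and *error* $\delta$ if, for every admissible input and every initial state, every maximal solution is bounded and satisfies

$$\limsup_{t\to\infty}\|\dot v\|_\infty\le U,\qquad \limsup_{t\to\infty}\|v-v^r_{\rm av}\mathbf 1\|_\infty\le\delta .$$

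It is *exact* if moreover $\delta=0$ and $x-r_{\rm av}\mathbf 1\to0$ along all these solutions.

All three numbers are upper bounds, and convergence need not be uniform. A term $-\kappa v_i$ in $u_i$ contributes $\kappa$ to the dissipation, and a linear filter contributes minus the trace of its state matrix. A term of $u$ that depends only on positions and filter states contributes nothing, even if it is discontinuous. A term $-\gamma\operatorname{sgn}(w_i)$ in $\dot w_i$ admits no finite $K$.

## 3 A limit on distributed average tracking in the presence of finite dissipation

In this section we construct inputs that act as negative damping. They make the closed loop expand volume whenever the error is small, which is incompatible with boundedness. Because (3) may be discontinuous, we need a version of Liouville's theorem that does not rely on uniqueness of solutions. Its proof uses the method of measures on paths from [14].

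**Lemma 3.1** *Let $g:[0,\infty)\times\mathbb R^N\to\mathbb R^N$ be Borel and locally bounded. Suppose that $\operatorname{div}g(t,\cdot)\ge\theta(t,\cdot)$ in distributions for every $t$, where $\theta$ is Borel and bounded. Let $Q\subset\mathbb R^N$ be nonempty, bounded and open, and let $\mathcal N\subset[0,\infty)\times\mathbb R^N$ be a null set. Then there is a locally absolutely continuous $Z:[0,T^*)\to\mathbb R^N$ with $Z(0)\in Q$ such that*

1. *$\dot Z=g(t,Z)$ and $(t,Z(t))\notin\mathcal N$ for almost every $t$;*
2. *either $Z$ is unbounded, or $T^*=\infty$ and $\liminf_{T\to\infty}\int_0^T\theta(t,Z)\,dt<\infty$.*

*Proof*: Let $g_k$ and $\theta_k$ be mollifications in $Z$, so that $\operatorname{div}g_k\ge\theta_k$. Solve $\dot Z=g_k$ from a uniformly distributed point of $Q$, and set $Z=\infty$ after any escape time. This defines a probability measure $P_k$ on continuous paths in the sphere $\mathbb R^N\cup\{\infty\}$. Liouville's formula and a change of variables give

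$$\mathbb E_k\Big[h(Z(T))\exp\int_0^T\theta_k(t,Z)\,dt\Big]\le\frac1{|Q|}\int_{\mathbb R^N} h \tag{4}$$

for Borel $h\ge0$, with escaped paths contributing zero.

The fields $g_k$ are uniformly bounded on compact sets. The paths are therefore equicontinuous in the sphere on bounded time intervals, and a subsequence of $P_k$ converges weakly to a probability measure $P$. By (4), for $t\le T$ the law of $Z(t)$ has density at most $C_T=e^{T\sup|\theta|}/|Q|$ on $\mathbb R^N$. This holds under every $P_k$, and hence under $P$.

Fix $T$ and $R$, and let $\mathcal B$ be the ball of radius $R+1$. Let $\chi\in[0,1]$ be a continuous function of $\max_{[0,T]}\|Z\|_2$ that equals $1$ up to $R$ and $0$ from $R+1$ on. Under $P$ and under every $P_k$,

$$\mathbb E\Big[\chi\int_0^T|h(t,Z)|\,dt\Big]\le C_T\|h\|_{L^1([0,T]\times\mathcal B)}. \tag{5}$$

In this $L^1$ space, $g_k\to g$ and $\theta_k\to\theta$. Moreover, $g$ and $\theta$ can be approximated there by continuous functions with the same bounds. For continuous functions, the two functionals in (6) below are bounded and continuous in the path, so they pass to the weak limit. The approximation errors are controlled by (5), uniformly in $k$. Using (4) with $h$ the indicator of $\mathcal B$, we obtain under $P$

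$$\mathbb E\Big[\chi\Big\|Z(T)-Z(0)-\int_0^Tg\,dt\Big\|_2\Big]=0,\qquad \mathbb E\Big[\chi\exp\int_0^T\theta\,dt\Big]\le\frac{|\mathcal B|}{|Q|}. \tag{6}$$

Let $T$ and $R$ range over the positive rationals. The first relation, together with (5) for a Borel null set containing $\mathcal N$, shows that almost every path has property 1 until it first reaches $\infty$. By the second relation and Fatou's lemma, almost every path with $\sup_t\|Z\|_2\le R$ has $\liminf_T\int_0^T\theta\,dt<\infty$. Hence almost every path has both properties. ∎

Let $\nu=n-1$ if $u-a^r$ does not depend on $a^r$, that is, if each agent feeds its input acceleration forward with unit gain as in [5]. Let $\nu=1$ otherwise.

**Theorem 3.1** *Under Assumptions 2.2 and 2.3, let an algorithm have dissipation $K$, effort $U$ and error $\delta$. For $J>0$ and $0<B\le\Omega(J)$, put*

$$\omega=\max\{\sqrt{B/\bar r},\,B/\bar v\},\qquad K_B=K+4n\omega .$$

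*If $K_B(U+B)\le\nu J$, then $\delta\ge\nu B/(8K_B)$.*

*Proof*: The proof has three steps. We first generate admissible inputs by feedback, then bound the divergence of the resulting system, and finally apply Lemma 3.1. Put $b=B/8$ and $\mu=K_B/\nu\ge4\omega$, and suppose that $\mu\delta<b$.

First, with indices taken modulo $n$, define

$$\begin{aligned}
\varphi_j&=v_j-v^r_{\rm av}, & \psi_j&=u_j-a^r_{\rm av} &&\text{in the feedforward case},\\
\varphi_j&=v^r_{\rm av}-v_{j+1}, & \psi_j&=a^r_{\rm av}-u_{j+1} &&\text{otherwise}.
\end{aligned}$$

In both cases $\dot\varphi_j=\psi_j$, and $\psi_j$ is an affine function of $a_j^r$ with slope $\nu/n$. In the second case this is due to Assumption 2.3. With $J'=\mu(U+5b)$, generate the inputs by

$$\begin{aligned}
a_j^r&=\operatorname{sat}_b(\beta_j)-2\omega v_j^r-\omega^2r_j,\\
\dot\beta_j&=\operatorname{sat}_{J'}(\mu\psi_j)-\omega\operatorname{sat}_b(\beta_j-\mu\varphi_j).
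\end{aligned} \tag{7}$$

Equations (1), (3) and (7) form a system $\dot Z=g(t,Z)$ with state $Z=(X,r,v^r,\beta)$.

Let $q_j=v_j^r+\omega r_j$, and let $Q$ be a nonempty bounded open set on which $|\omega q_j|<b$ and $|\omega^2r_j|<b$ for all $j$. Since $\dot q_j=\operatorname{sat}_b(\beta_j)-\omega q_j$ and $\dot r_j=q_j-\omega r_j$, these bounds persist along solutions from $Q$. Consequently,

$$|r_j|\le b/\omega^2\le\bar r,\qquad |v_j^r|\le2b/\omega\le\bar v,\qquad |a_j^r|=|\operatorname{sat}_b(\beta_j)-\omega q_j-\omega v_j^r|\le4b\le\bar a,$$

$$|\dot a_j^r|\le J'+\omega b+8\omega b+2\omega b\le\mu(U+8b)\le J .$$

Over a time $h$, the acceleration thus changes by at most $\min\{B,Jh\}$, which is at most $\varpi(h)$ by Lemma 2.1. The generated input is therefore admissible. If the solution exists only on a bounded interval, we extend its input admissibly by freezing $\beta$ at its limit.

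Second, we bound $\operatorname{div}g$. In (7), $a^r$ does not depend on $X$, so the $X$ coordinates contribute at least $-K$. The coordinates $r$ and $v^r$ contribute $-2n\omega$. With all other coordinates fixed, a change of $\beta_j$ affects no acceleration except $a_j^r$. Hence $\dot\beta_j$ is Lipschitz in $\beta_j$. Its first term is nondecreasing, with slope $\mu\nu/n=K_B/n$ where neither saturation is active, and its second term has slope at least $-\omega$. By Fubini's theorem,

$$\operatorname{div}g\ge\theta:=-K-3n\omega+\frac{K_B}{n}\,\#\{j:\ |\beta_j|<b,\ |\mu\psi_j|<J'\}. \tag{8}$$

Third, let $\mathcal N$ be the null set of pairs $(t,Z)$ for which $X$ is not a Lebesgue point of $f(t,\cdot,r,v^r,a^r)$, and take $Z$ from Lemma 3.1. At a Lebesgue point, the value of $f$ belongs to its Filippov set. Thus $X$ is a Filippov solution for an admissible input, and so it is bounded. Since $r$, $v^r$ and $\dot\beta$ are also bounded, $T^*=\infty$.

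For large $t$ we have $\|u\|_\infty<U+b$, and hence $|\mu\psi_j|<J'$. Then (7) gives

$$\frac d{dt}(\beta_j-\mu\varphi_j)=-\omega\operatorname{sat}_b(\beta_j-\mu\varphi_j),$$

so that $\limsup|\beta_j|\le\mu\delta<b$. Therefore $Z$ is bounded, and (8) gives $\theta=n\omega>0$ for almost all large $t$. This contradicts Lemma 3.1. ∎

**Corollary 3.2** *Under the same assumptions,*

$$\delta=0\quad\Longrightarrow\quad KU\ge\nu\bar J. \tag{9}$$

*Moreover, if $K_0$ denotes the value of $K_B$ at $B=2\bar a$, then*

$$\delta\ge\frac{\nu}{8K_0}\,\Omega\Big(\frac{K_0(U+2\bar a)}{\nu}\Big). \tag{10}$$

*Proof*: If $KU<\nu\bar J$, choose $J<\bar J$ with $KU<\nu J$. Then $\Omega(J)>0$, and Theorem 3.1 applies for small $B$ because $K_B\to K$ as $B\to0$. For (10), take $J=K_0(U+2\bar a)/\nu$ and, if $\Omega(J)>0$, take $B=\Omega(J)$ and use $K_B\le K_0$. ∎

**Remark 3.3** For the inputs of [5, Assumption 4.1], (10) gives $\delta\ge\nu\bar a/(4K_0)$, however large the effort is. Thus no design with finite dissipation can take over the role of the signum in the filter. The theorem does not cover algorithms with prescribed initial states, delays or state resets.

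## 4 Distributed average tracking at the limit in the presence of communication

In this section we show that (9) is sharp with $\nu=1$. Almost all the dissipation is spent in one oscillator, held by agent 1. Information travels to and from it through filters with arbitrarily little dissipation.

Let $\tau=1+t$ and $\epsilon>0$. For local signals $s_i$, we introduce the filter

$$\dot z_i=-\epsilon z_i+\tau^5\zeta_i,\qquad \dot\zeta_i=-\epsilon\zeta_i-\tau^5\sum_{j\in N_i}(\hat s_i-\hat s_j),\qquad \hat s_i=s_i+z_i. \tag{11}$$

Its dissipation is $2n\epsilon$.

**Lemma 4.1** *Let Assumption 2.1 hold. Suppose that $s$ is bounded, $\dot s$ is locally Lipschitz, and $\dot s,\ddot s=O(\tau^q)$ with $0\le q\le4$. Then the states of (11) are bounded, $\hat s_i-s_{\rm av}=O(\tau^{q-5})$ and $\dot{\hat s}_i=O(\tau^q)$.*

*Proof*: Averaging (11) shows that $\zeta_{\rm av}$, $z_{\rm av}$ and $\dot z_{\rm av}$ decay exponentially. Now let $s,\hat s,\zeta$ denote components along an eigenvector of $L$ with eigenvalue $\lambda>0$. Put $\eta=\tau^{-5}(\dot s+\epsilon s)$ and $p=\zeta+\eta$. Then

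$$\dot{\hat s}=-\epsilon\hat s+\tau^5p,\qquad \dot p=-\epsilon p-\lambda\tau^5\hat s+\dot\eta+\epsilon\eta .$$

The function $E=(\lambda\hat s^2+p^2)^{1/2}$ satisfies $\dot E\le-\epsilon E+O(\tau^{q-5})$. Hence $E=O(\tau^{q-5})$, which gives all the claims. ∎

Two copies of (11), driven by $r$ and by $v^r$, produce outputs $\hat r_i$ and $\hat v_i$. With $\phi(y)=y/\sqrt{1+y^2}$, agent 1 runs

$$\dot\vartheta=-U\phi(y)-\epsilon(\vartheta-\hat v_1),\qquad \dot y=-\kappa y+\tau^2\sinh\big(\tau^2(\vartheta-\hat v_1)\big). \tag{12}$$

This oscillator imitates the hysteresis loop of an asynchronous sigma-delta modulator [15], but it has finite dissipation. A third copy of (11), driven by $(ny,0,\dots,0)$, produces outputs $\hat y_i$. We propose the control law

$$u_i=-U\phi(\hat y_i)-2\epsilon(v_i-\hat v_i)-\epsilon^2(x_i-\hat r_i),\qquad i=1,\dots,n. \tag{13}$$

It uses no input accelerations, so Assumption 2.3 holds.

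**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold, and suppose that*

$$U>\bar a,\qquad KU>\bar J .$$

*Choose $\kappa\in(\bar J/U,K)$ and $\epsilon=(K-\kappa)/(8n+1)$. Then the algorithm (11)–(13) has dissipation $K$ and effort $U$, and it is exact.*

*Proof*: The closed loop has constant divergence $-6n\epsilon-(\epsilon+\kappa)-2n\epsilon=-K$. Its solutions are global by the cascade structure and the bound $|\phi|\le1$. We show in turn that $\vartheta-v^r_{\rm av}\to0$, that $y$ is bounded, and that the agents track. Below, $C$ denotes constants independent of time.

First, put $\sigma=\vartheta-v^r_{\rm av}$, $d=-a^r_{\rm av}$ and $k=\tau^2$, and write $\phi$ for $\phi(y)$. Then $|d|\le\bar a<U$ and $|\dot d|\le\bar J$. Lemma 4.1 with $q=0$ gives $\hat v_1=v^r_{\rm av}+O(\tau^{-5})$. With $\Psi=\cosh(k\sigma)$, (12) becomes

$$\dot\sigma=d-U\phi-\epsilon\sigma+O(\tau^{-5}),\qquad \dot y=-\kappa y+k\sinh(k\sigma)+O(\tau^{-1})\Psi. \tag{14}$$

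Consider the function

$$V=\Psi+W,\qquad W=U\sqrt{1+y^2}-dy=(U-d\phi)\sqrt{1+y^2}>0 .$$

Since $\partial W/\partial y=U\phi-d$, the cross terms cancel in its derivative, and

$$\dot V=\Big(\frac2\tau-\epsilon\Big)k\sigma\sinh(k\sigma)-\kappa y(U\phi-d)-\dot d\,y+O(\tau^{-1})\Psi. \tag{15}$$

Here $y(U\phi-d)\ge W-U$ and $y=\phi W/(U-d\phi)$. At $\phi=\pm1$ we have

$$-\frac{\dot d\,\phi}{U-d\phi}=\frac{-2d\dot d-\dot d\,(U\phi-d)}{U^2-d^2}\le\frac{-2d\dot d+\bar J(U-d\phi)}{U^2-d^2}.$$

The first and last expressions are uniformly Lipschitz in $\phi\in[-1,1]$. For general $\phi$, the inequality between them therefore holds up to $C(1-|\phi|)$. Moreover, $(1-|\phi|)W\le2U$. Hence the second and third terms of (15) add up to at most $\Lambda W+C$, where

$$\Lambda=-\kappa+\frac{-2d\dot d+\bar J(U-d\phi)}{U^2-d^2}$$

is bounded. Since $z\sinh z/\cosh z\to\infty$ as $|z|\to\infty$, the first term of (15) is at most $\Lambda\Psi+C$ for large $t$. Thus

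$$\dot V\le\big(\Lambda+O(\tau^{-1})\big)V+C. \tag{16}$$

It follows that $\log V=O(\tau)$, and so $|\sigma|\le\tau^{-2}\log(2V)\to0$.

Second, put $\ell(d)=d/[U(U^2-d^2)]$. Then

$$\frac{U-d\phi}{U^2-d^2}=\frac1U+\ell(d)(d-U\phi),$$

and $d-U\phi=\dot\sigma+o(1)$ by (14). Consider the bounded function

$$\Gamma=\log(U^2-d^2)+\bar J\ell(d)\sigma .$$

Since $\sigma\to0$ and $\dot d$ is bounded,

$$\Lambda=-(\kappa-\bar J/U)+\dot\Gamma+o(1).$$

For large $t$, (16) now gives

$$\frac d{dt}\big(e^{-\Gamma}V\big)\le-\tfrac12(\kappa-\bar J/U)\,e^{-\Gamma}V+C .$$

Therefore $V$ is bounded, and so are $y$ and $k\sigma$.

Third, $\dot\vartheta$ and $\dot{\hat v}_1$ are bounded, so (12) gives $\dot y=O(\tau^2)$ and $\ddot y=O(\tau^4)$. By Lemma 4.1 with $q=4$, the third filter has bounded states and $\hat y_i-y\to0$. Put $e_i=x_i-r_{\rm av}$ and $p_i=v_i-\vartheta$. From (12) and (13),

$$\dot e_i=p_i+o(1),\qquad \dot p_i=-2\epsilon p_i-\epsilon^2e_i+o(1).$$

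This is a stable linear system with vanishing input. Hence $x_i-r_{\rm av}\to0$ and $v_i-v^r_{\rm av}\to0$. All states are bounded, and (13) gives $\limsup|u_i|\le U$. ∎

**Remark 4.2** By (9) and Theorem 4.1, for every $U>\bar a$ the infimum of the dissipation needed for exact tracking is $\bar J/U$. This value is the same for all $n$ and all connected graphs. With unit acceleration feedforward, at least $(n-1)\bar J/U$ is needed. The algorithm (11)–(13) relies on a designated agent, a common clock and unbounded gains, so its purpose is to locate the threshold.

**Remark 4.3** For agents in $\mathbb R^p$ with componentwise bounds, apply (7) and (11)–(13) to each component. Theorem 3.1 then holds with $np$ and $p\nu$ in place of $n$ and $\nu$, and the threshold becomes $KU=p\bar J$.

## 5 Filter free distributed average tracking in the absence of communication

We now return to the setting of [5, Section 4]. Each agent knows its own state and input and senses relative positions, but it does not communicate. We propose the static law

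$$u_i=a_i^r-\kappa(v_i-v_i^r)-\kappa^2(x_i-r_i)-\gamma\sum_{j\in N_i}\operatorname{sgn}(x_i-x_j), \tag{17}$$

whose dissipation is $n\kappa$. Let $M=I-\frac1n\mathbf 1\mathbf 1^T$, and define

$$d_0=\bar a+\kappa\bar v+\kappa^2\bar r,\qquad c_G=\max_S\frac{2|S|(n-|S|)}{n|\partial S|}.$$

Here $S$ ranges over the nonempty proper sets of nodes, $|S|$ is its size, and $|\partial S|$ is the number of edges leaving it. For all $x\in\mathbb R^n$,

$$\|Mx\|_1\le c_G\|D^Tx\|_1. \tag{18}$$

Indeed, (18) holds for indicator vectors by the definition of $c_G$. The general case follows by integrating over the level sets $\{i:x_i>s\}$.

**Theorem 5.1** *Let Assumptions 2.1 and 2.2 hold. Let $\kappa,J>0$, and choose*

$$\gamma>c_G\Big(2d_0+\frac J\kappa\Big),\qquad\text{so that}\qquad m:=\kappa-\frac{J+\kappa d_0}{\gamma/c_G-d_0}>0 .$$

*Then (17) has error $\delta=9\sqrt n\,\Omega(J)/m$ and effort $\gamma\Delta+2d_0+2\kappa\delta$. In particular, if $\gamma>c_G(2d_0+\bar J/\kappa)$, then (17) is exact and converges exponentially.*

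*Proof*: We treat the average and the disagreement separately. Let $d=a^r+\kappa v^r+\kappa^2r$. Every solution satisfies

$$\ddot x=-\kappa\dot x-\kappa^2x-\gamma D\varsigma+d,$$

where $\varsigma(t)$ belongs to the set-valued signum of $D^Tx$. Since $\mathbf 1^TD=0$, the difference $e=x_{\rm av}-r_{\rm av}$ obeys $\ddot e+\kappa\dot e+\kappa^2e=0$ and decays exponentially.

For the disagreement $\xi=Mx$, define

$$\tilde a_i(t)=\inf_{s\ge0}\{a_i^r(s)+J|t-s|\}.$$

This function is $J$-Lipschitz and bounded by $\bar a$. By Lemma 2.1, the remainder $\rho=a^r-\tilde a$ satisfies $\|\rho\|_\infty\le\Omega(J)$. Hence $\tilde d=d-\rho$ satisfies $\|\tilde d\|_\infty\le d_0$ and $\|\dot{\tilde d}\|_\infty\le J+\kappa d_0$.

Following the RISE analysis [8], [9], we include this Lipschitz part in the potential. Let $\lambda=\kappa-m/2$ and

$$W=\gamma\|D^T\xi\|_1-\xi^T\tilde d,\qquad V=\tfrac12\|\dot\xi+\lambda\xi\|_2^2+\tfrac12(\kappa^2+\lambda\kappa-\lambda^2)\|\xi\|_2^2+W .$$

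By (18), $W\ge(\gamma/c_G-d_0)\|\xi\|_1$, and so $|\xi^T\dot{\tilde d}|\le(\kappa-m)W$. An absolutely continuous function has zero derivative almost everywhere on its zero set, so $\frac d{dt}\|D^T\xi\|_1=\varsigma^TD^T\dot\xi$. Therefore

$$\begin{aligned}
\dot V&=-(\kappa-\lambda)\|\dot\xi\|_2^2-\lambda\kappa^2\|\xi\|_2^2-\lambda W-\xi^T\dot{\tilde d}+(\dot\xi+\lambda\xi)^T\rho\\
&\le-\tfrac m2\big(\|\dot\xi\|_2^2+\kappa^2\|\xi\|_2^2+W\big)+\sqrt n\,\Omega(J)\sqrt{2V}\\
&\le-\tfrac m3V+\sqrt n\,\Omega(J)\sqrt{2V}.
\end{aligned}$$

We have used $m/2\le\lambda\le\kappa$ and $V\le\|\dot\xi\|_2^2+\frac32\kappa^2\|\xi\|_2^2+W$. It follows that $\limsup\sqrt{2V}\le6\sqrt n\,\Omega(J)/m$.

Both $\|\dot\xi\|_2$ and $\kappa\|\xi\|_2$ are at most $2\sqrt V$, so their upper limits are at most $\delta$. The effort bound follows from $|\dot v_i|\le\gamma\Delta+d_0+\kappa|v_i|+\kappa^2|x_i|$. For the last claim, take $J$ slightly larger than $\bar J$, so that $\Omega(J)=0$. ∎

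**Corollary 5.2** *Fix a connected graph, $K>0$, and the Hölder class (2) with $0\le\alpha<1$. Let $\delta^*(U)$ be the infimal error among algorithms that satisfy Assumption 2.3 and have dissipation $K$ and effort $U$. Then*

$$\delta^*(U)=\Theta\big(U^{-\alpha/(1-\alpha)}\big)\qquad\text{as }U\to\infty,$$

*with constants that depend on the fixed data. The law (17) attains this order.*

*Proof*: The lower bound follows from (10) and (2). For the upper bound, take

$$\kappa=K/n,\qquad J=\frac{\kappa U}{3\Delta c_G},\qquad \gamma=c_G(3d_0+2J/\kappa).$$

Then $m=\kappa/2$. By Theorem 5.1, the effort is $\frac23U+O(1)$, which is at most $U$ for large $U$. The error is $18\sqrt n\,\Omega(J)/\kappa$, and (2) completes the proof. ∎

**Remark 5.3** Theorem 4.2 in the arXiv version of [5] asserts exact tracking in this setting with no condition on the jerk. That statement does not hold. In the notation of [5], its equations (12)–(14) give

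$$\frac d{dt}\sum_i(v_i+w_i)=-\kappa\sum_i(x_i+v_i),$$

and its filter equation keeps $\sum_iw_i$ bounded. Suppose that constant inputs with a nonzero average were tracked. Then the bounded quantity $\sum_i(v_i+w_i)$ would have a derivative with a nonzero limit, which is impossible. The gap in the proof is that $w_i\to0$ does not make $\operatorname{sgn}(w_i)$ a vanishing input. This objection does not concern the first algorithm of [5].

## 6 Example

The mechanism of Theorem 3.1 can be seen explicitly for two agents under (17). Let $\eta$ be a periodic solution of $\ddot\eta=-\kappa^2\eta-\gamma\operatorname{sgn}\eta$ with a small peak speed $\varepsilon$. Let $r_1=-r_2$ solve

$$\ddot r_1+\kappa\dot r_1+\kappa^2r_1=\kappa\dot\eta,\qquad r_1(0)=\dot r_1(0)=0 .$$

These inputs cancel the damping, and $x_1=-x_2=\eta$ is a solution that never converges. The inputs and their first two derivatives are $O(\varepsilon)$, and their jerk is at most $\kappa\gamma+O(\varepsilon)$. Thus (17) is not exact when $\bar J>\kappa\gamma$, however small $\bar r$, $\bar v$ and $\bar a$ are.

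## 7 CONCLUSIONS

Distributed average tracking with finite dissipation has been studied for algorithms that work from all initial states, keep their states bounded, and use no other agent's input acceleration in the control. For $U>\bar a$, exact tracking is possible on every connected graph when $KU>\bar J$, and impossible when $KU<\bar J$. For Hölder accelerations a positive error is unavoidable, and a static law based on local sensing attains its order in $U$. The boundary case $KU=\bar J$ remains open, as does the exact threshold for algorithms without communication or without a common clock.
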